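# A Short Proof of the Regret Bound for Online Ranking with Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Lattimore and Szepesvári introduced RecurRank for online ranking with linear features and stated a regret bound of $O(K\sqrt{dT\log(LT)})$. We give a short proof of this bound under the same assumptions and for all values of the parameters. Their four lemmas on attractiveness gaps are replaced by one inequality for sorted estimates, and the concentration argument needs no induction. The published pseudocode requires two adjustments, both already present in the text of their paper: we use the elimination rule invoked in their proofs, and their volumetric spanner option for the design. Examples show that the bound is false if either adjustment is omitted.

## 1 Introduction

A learner has $L$ items, each described by $d$ features. In each of $T$ rounds it displays $K$ of them in order and sees which are clicked. The probability of a click is the product of an examination probability and an attractiveness that is linear in the features. For this problem Li, Lattimore and Szepesvári (2019), henceforth LLS, proposed RecurRank, which divides the positions into intervals and refines them as its estimates improve. Two things make their analysis long:

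(a) The estimates are compared with the attractiveness scaled by the examination probability of the *optimal* ranking. This is the right target only if the earlier splits were correct, so the concentration argument is interleaved with an induction over phases.

(b) The regret is controlled through gaps between *true* attractiveness values. Separate lemmas treat adjacent optimal items, suboptimal items, the first position of an interval and its other positions.

For (a), we scale by the examination probability that actually occurs. It is constant during a call whether or not mistakes have been made. For (b), we compare the displayed list with the list sorted by the previous *estimates*. The gaps in that list can be read off from the algorithm.

**Contribution**

- We prove $R_T\le 66K\sqrt{dT\log(LT)}$, which is the bound in Theorem 1 of LLS with an explicit constant. Beyond linear algebra, the only outside result needed is the Azuma–Hoeffding inequality.
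- We show that the theorem fails for the pseudocode exactly as printed, for two independent reasons. Remarks 1 and 2 explain which version of the algorithm is analysed, and Appendix C gives the examples.
- The argument also bounds the regret of each individual round.

Table 1 compares the two proofs.

| Step | LLS | This paper |
|---|---|---|
| Concentration | Tail bound and a three-part induction over failure events (their Lemma 1) | Tail bound and a union bound (Lemma 1) |
| Regret in one round | Their Lemmas 2–5, then two separate regret terms | One invariant and one inequality for all positions (Lemma 2) |
| Sum over time | Decomposition by calls and an optimised cut-off phase | $\sum_{u\le T}u^{-1/2}\le2\sqrt T$ at each position |
| Design | Kiefer–Wolfowitz theorem and a support bound | A determinant comparison (Appendix B) |

*Table 1. The ingredients of the two proofs.*

**Related work** The closest work is LLS, to whom the model, the algorithm and the bound are due. We know of no other proof of their theorem. Our argument keeps their idea of controlling a call by the estimates of its parent, and inequality (4) below is related to the counting step in their Lemma 5. The new point is that one such inequality handles every position, which makes their Lemmas 2–4 unnecessary. The underlying fact, that sorting does not increase the largest error in a list of estimates, is folklore. A counting step of the same kind is used for a cascade model by Kaluguri and Karamchandani (2026).

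Recursive splitting of the positions goes back to BatchRank (Zoghi et al., 2017). That paper also eliminates items by comparison with the last position of an interval, and notes that rearranging higher intervals leaves examination probabilities unchanged. The concentration calculation is the usual one for phased elimination in linear bandits (Lattimore and Szepesvári, 2020, Chap. 22), where designs with small support are a known way to reduce the cost of rounding (Lattimore et al., 2020). Volumetric spanners are due to Hazan and Karnin (2016). Our construction is a condensed form of the exchange argument of Madan et al. (2019) and Bhaskara et al. (2023).

## 2 Preliminaries

**Notation** We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The pseudoinverse of $V$ is $V^\dagger$, and $\preceq$ is the semidefinite order. For $V\succeq0$ and $\sigma>0$ we use the standard equivalence

$$
aa^\top\preceq\sigma^2V\quad\Longleftrightarrow\quad a\in\operatorname{range}(V)\ \text{ and }\ a^\top V^\dagger a\le\sigma^2. \tag{1}
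$$

**Problem setup** The items form a set $\mathcal L\subset\mathbb R^d$ of size $L\ge K$. We take $L\ge2$, since otherwise there is no regret. A ranking is an injection $A:[K]\to\mathcal L$. In round $t$ the learner displays $A_t$ and observes clicks $C_t\in\{0,1\}^K$. Given the past and $A_t$, the mean of $C_{tj}$ is $v(A_t,j)$, where

$$
v(A,j)=\chi(A,j)\,\alpha(A(j)),\qquad \alpha(a)=\langle a,\theta_*\rangle .
$$

The functions $\chi$ and $\alpha$ are unknown and take values in $[0,1]$. Clicks in the same round may be dependent.

Enumerate the items as $a_1^*,\dots,a_L^*$ by decreasing attractiveness. Ties are broken in any fixed way, and "best" always refers to this enumeration. Put $A^*=(a_1^*,\dots,a_K^*)$ and $\chi_j^*=\chi(A^*,j)$. The assumptions are those of LLS.

**Assumption 1.** $\chi(A,j)$ depends on $A$ only through the set $A([j-1])$.

**Assumption 2.** $\chi(A,j)$ is nonincreasing in $j$.

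**Assumption 3.** $\chi(A,j)\ge\chi_j^*$ for every $A$ and $j$.

**The learning objective** The quantity to be bounded is

$$
R_T=\mathbb E\Big[\sum_{t=1}^T\sum_{j=1}^K\big(v(A^*,j)-v(A_t,j)\big)\Big].
$$

**Experimental design** A *$(D,N)$-design* for a finite set $\mathcal A\subset\mathbb R^d$ is a distribution $\pi$ on at most $N$ points of $\mathcal A$ such that

$$
aa^\top\preceq D\sum_{x\in\mathcal A}\pi(x)xx^\top\qquad\text{for all }a\in\mathcal A. \tag{2}
$$

Every $\mathcal A$ has a $(2d,2d)$-design, namely the uniform distribution on the volumetric spanner constructed in Appendix B. The exact $G$-optimal designs of LLS have $D=d$ and $N=\min\{L,d(d+1)/2\}$. Our analysis covers both.

## 3 Algorithm

A call of RecurRank receives a phase number, an ordered list of items and an interval of positions. The first call is $\operatorname{RecurRank}(1,\mathcal L,[K])$, with $\mathcal L$ in any order. Calls on different intervals run simultaneously and together determine $A_t$. Set

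$$
\Delta_\ell=2^{-\ell},\qquad \delta_\ell=\frac{\delta}{2K\ell(\ell+1)} .
$$

LLS leave $\delta_\ell$ unspecified. This choice gives $2K\sum_\ell\delta_\ell=\delta$, as their union bound requires.

> **Algorithm 1.** $\operatorname{RecurRank}(\ell,\mathcal A,\{k,\dots,h\})$
>
> 1. Take a $(D,N)$-design $\pi$ for $\mathcal A$ and put $T(a)=\Big\lceil \dfrac{D\,\pi(a)}{2\Delta_\ell^2}\log\dfrac{|\mathcal A|}{\delta_\ell}\Big\rceil$.
> 2. Following a schedule fixed now, show each $a\in\mathcal A$ in position $k$ for $T(a)$ rounds. While $a$ is shown there, fill positions $k+1,\dots,h$ with the leading entries of the list $\mathcal A$, in order, skipping $a$.
> 3. Let $(x_i,y_i)$ be the items and clicks that this call recorded in position $k$. With $V=\sum_i x_ix_i^\top$, give each $a\in\mathcal A$ the least-squares *score* $s(a)=a^\top V^\dagger\sum_i x_iy_i$.
> 4. Sort $\mathcal A$ by decreasing score as $b_k,b_{k+1},\dots$, numbering from $k$.
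> 5. Delete every $a$ with $s(a)\le s(b_h)-2\Delta_\ell$.
> 6. Cut the remaining list wherever $s(b_j)-s(b_{j+1})\ge2\Delta_\ell$. For each piece $(b_p,\dots,b_q)$, start $\operatorname{RecurRank}(\ell+1,(b_p,\dots,b_q),\{p,\dots,\min(q,h)\})$.

After Line 5 there can be no cut with $j\ge h$. Every piece therefore receives a position, and the children of a call partition its interval.

A call whose interval does not contain $K$ has exactly as many items as positions, and it and its descendants only permute those items. Hence the set of items above position $k$ stays fixed during a call on $\{k,\dots,h\}$. By Assumption 1, the examination probability of position $k$ during this call is a constant $c$, determined when the call begins.

**Remark 1 (elimination).** The pseudocode of LLS has no Line 5. It cuts the whole list and drops the pieces that receive no position. Their proof of Lemma 3, however, takes an item to be eliminated once $h-k+1$ items outscore it by $2\Delta_\ell$, which is precisely Line 5. Without this line the regret can be linear in $T$ (Example 1).

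**Remark 2 (design).** The pseudocode of LLS uses an exact $G$-optimal design, and their paragraph on running time allows a volumetric spanner instead. With the exact design their proof ends with an additive term of order $Kd^2$. This term is real and can exceed the claimed bound at short horizons (Example 2). A spanner removes it.

**Running time** Appendix B only shows that a spanner exists. A volumetric spanner of size at most $3d$ can be found in polynomial time (Bhaskara et al., 2023, Theorem 3.6). It yields a $(3d,3d)$-design, which changes only the constant in the bound.

## 4 Regret Analysis

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 with $\delta=1/\sqrt T$ satisfies*

$$
R_T\le 32K\sqrt{DT\log(LT)}+8KN+K\sqrt T. \tag{3}
$$

*In particular, with $(2d,2d)$-designs, for all $K$, $L$, $d$ and $T$,*

$$
R_T\le 66K\sqrt{dT\log(LT)} .
$$

For exact $G$-optimal designs, (3) gives the same order when $T\ge d^3$, and for every $T$ in the orthogonal case $L=d$.

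**Definition 1.** The failure event $F$ occurs if in some call, with phase $\ell$, scores $s$ and examination constant $c$, some item $a\in\mathcal A$ has

$$
|s(a)-c\,\alpha(a)|\ge\Delta_\ell .
$$

For this definition we let the algorithm continue beyond round $T$, so that every call finishes. The first lemma is a routine least-squares bound and is proved in Appendix A. The second is deterministic and is proved at the end of this section.

**Lemma 1.** $\mathbb P(F)\le\delta$.

**Lemma 2.** *On $F^c$, in every round $t$ of a call with phase $\ell$ and interval $\mathcal K$,*

$$
\sum_{j\in\mathcal K}\big(v(A^*,j)-v(A_t,j)\big)\le8|\mathcal K|\Delta_\ell .
$$

*Proof of Theorem 1.* On $F^c$, Lemma 2 lets us charge each position $8\Delta_\ell$ per round, where $\ell$ is its current phase. Fix a position. It is served by one call of each phase in turn, and only phases $\ell\le T$ are reached by round $T$. For these phases,

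$$
\log(|\mathcal A|/\delta_\ell)\le\log(4L^2T^{5/2})\le\Lambda:=4\log(LT),
$$

so the call of phase $\ell$ lasts at most $N+D\Lambda4^\ell/2$ rounds.

Set aside the first $N$ rounds of each call, or all its rounds if it is shorter. Their total charge is at most $8N\sum_\ell\Delta_\ell=8N$. If the $u$th of the remaining rounds lies in phase $\ell$, then

$$
u\le\sum_{i\le\ell}D\Lambda4^i/2\le D\Lambda4^\ell,\qquad\text{so}\qquad\Delta_\ell\le\sqrt{D\Lambda/u}.
$$

Summing over $u\le T$, the charge for these rounds is at most $16\sqrt{D\Lambda T}$. There are $K$ positions, and by Lemma 1 the event $F$ contributes at most $\delta KT=K\sqrt T$. This proves (3).

Now take $D=N=2d$. If $T<d$, use $R_T\le KT\le K\sqrt{dT}$. Otherwise the last two terms of (3) total at most $17K\sqrt{dT}$, and $32\sqrt2+17/\sqrt{\log2}<66$. ∎

*Proof of Lemma 2.* We first check that *the best items of a call on $\{k,\dots,h\}$ are $a_k^*,\dots,a_h^*$.* This holds for the initial call. On $F^c$, an item that outscores another by $2\Delta_\ell$ in a call of phase $\ell$ is strictly more attractive. So a deleted item is worse than all of $b_k,\dots,b_h$ and cannot be among the best $h-k+1$. Likewise, every item before a cut is better than every item after it. The property therefore passes to the children.

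The lemma is trivial for $\ell=1$. Consider a call of phase $\ell\ge2$ on $\mathcal K=\{p,\dots,r\}$. Let $k,h,c,s$ and $b_k,b_{k+1},\dots$ refer to its *parent*, and put $\Delta=\Delta_{\ell-1}$.

Fix $j\in\mathcal K$. The $j-k+1$ items $a_k^*,\dots,a_j^*$ all have score at least $c\,\alpha(a_j^*)-\Delta$, and $s(b_j)$ is the $(j-k+1)$th largest score. Thus

$$
c\,\alpha(a_j^*)\le s(b_j)+\Delta. \tag{4}
$$

Assumptions 2 and 3 give $\chi(A_t,j)\ge\chi_j^*$ and $\chi_j^*\le\chi_k^*\le c$. Together with (4) and $c\,\alpha(A_t(j))\ge s(A_t(j))-\Delta$, this yields

$$
\begin{aligned}
v(A^*,j)-v(A_t,j)&\le c\,\big(\alpha(a_j^*)-\alpha(A_t(j))\big)_+\\
&\le2\Delta+\big(s(b_j)-s(A_t(j))\big)_+ .
\end{aligned}\tag{5}
$$

For $j>p$ the last term is zero, because Line 2 puts $b_{j-1}$ or $b_j$ in position $j$. For $j=p$ it is at most $2|\mathcal K|\Delta$. Indeed, the score falls by less than $2\Delta$ at each of the $|\mathcal K|-1$ steps from $b_p$ to $b_r$, since no cut was made there. Items after $b_r$ belong to the call only if $r=h$, and then their scores are within $2\Delta$ of $s(b_r)$ by Line 5.

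Summing (5) over $j\in\mathcal K$ gives at most $4|\mathcal K|\Delta=8|\mathcal K|\Delta_\ell$. ∎

## 5 Discussion

**Assumptions** Assumption 1 serves only to make $c$ constant during a call. Assumptions 2 and 3 enter only in the first line of (5), and Assumption 2 is needed only for the ranking $A^*$. Linearity is used only in Lemma 1.

**Regret in a single round** If $N\le D$, as for spanners, a call of phase $\ell\le T$ lasts at most $\frac34D\Lambda4^\ell$ rounds. A position that is in phase $\ell$ at time $t\le T$ then has $t\le D\Lambda4^\ell$. So with probability at least $1-\delta$, simultaneously for all $t\le T$,

$$
\sum_{j=1}^K\big(v(A^*,j)-v(A_t,j)\big)\le16K\sqrt{D\log(LT)/t}.
$$

**Lower bounds** LLS report a lower bound of order $\sqrt{dKT}$. The present argument does not narrow the remaining gap of $\sqrt K$. Each call learns from one position and pays the estimation error at all of them, and this is where the factor $K$ arises.

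## A Proof of Lemma 1

We use the Azuma–Hoeffding inequality in the following form. Let $\eta_i$ be martingale differences, each conditionally confined to an interval of length one. If the $w_i$ are constants with $\sum_iw_i^2\le\sigma^2$, then $\mathbb P(|\sum_iw_i\eta_i|\ge u)\le2e^{-2u^2/\sigma^2}$ for all $u>0$.

Condition on the history at the start of a call, which fixes $\mathcal A$, $c$ and the schedule $(x_i)$. Let $a\in\mathcal A$ and put

$$
w_i=a^\top V^\dagger x_i,\qquad \eta_i=y_i-c\,\alpha(x_i),\qquad \sigma^2=\frac{2\Delta_\ell^2}{\log(|\mathcal A|/\delta_\ell)} .
$$

The $\eta_i$ are martingale differences of the required kind. Line 1 and (2) give $aa^\top\preceq\sigma^2V$. By (1), $a^\top V^\dagger V\theta_*=\alpha(a)$, and hence

$$
s(a)-c\,\alpha(a)=\sum_iw_i\eta_i,\qquad\sum_iw_i^2=a^\top V^\dagger a\le\sigma^2 .
$$

So $|s(a)-c\,\alpha(a)|\ge\Delta_\ell$ has probability at most $2\delta_\ell/|\mathcal A|$. There are at most $K$ calls in each phase, and a union bound gives $\mathbb P(F)\le2K\sum_\ell\delta_\ell=\delta$. ∎

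## B Volumetric Spanners

We show that every finite nonempty $\mathcal A\subset\mathbb R^d$ has a $(2d,2d)$-design. The case $\mathcal A=\{0\}$ is trivial. Otherwise, work in the span of $\mathcal A$ and choose $x_1,\dots,x_{2d}\in\mathcal A$, with repetition allowed, to maximise the determinant of $W=\sum_{i=1}^{2d}x_ix_i^\top$. The maximum is positive.

Given $a\in\mathcal A$, put $x_0=a$ and $U=W+aa^\top$. By the choice of $W$, the quantity

$$
\det(U-x_ix_i^\top)=(1-x_i^\top U^{-1}x_i)\det U
$$

is largest at $i=0$. The $2d+1$ numbers $x_i^\top U^{-1}x_i$ sum to $\operatorname{tr}(U^{-1}U)\le d$, so the smallest of them, $a^\top U^{-1}a$, is at most $1/2$. By (1), $2aa^\top\preceq U$, that is, $aa^\top\preceq W$. This is (2) with $D=2d$ for the uniform distribution on the list $x_1,\dots,x_{2d}$. ∎

## C Why the Two Adjustments Are Needed

These examples play no part in the proof of Theorem 1. Both have $K=1$, $\chi\equiv1$ and $\delta=1/\sqrt T$. Write $Q(\pi)=\sum_x\pi(x)xx^\top$. For a set spanning $\mathbb R^d$, the theorem of Kiefer and Wolfowitz (1960) says that the following are equivalent: $\pi$ is $G$-optimal; $\pi$ maximises $\log\det Q(\pi)$; and $\max_aa^\top Q(\pi)^{-1}a=d$. By strict concavity, the optimal matrix $Q(\pi)$ is unique.

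**Example 1 (Line 5 omitted).** Let $d=2$, $\theta_*=e_1$ and

$$
\mathcal L=\{(i/T,\,1-i/T):i=0,\dots,T\}.
$$

The optimal matrix is $I/2$, so the only $G$-optimal design is uniform on $\{e_1,e_2\}$. This pair is also a volumetric spanner. Clicks on $e_1$ and $e_2$ are deterministic, so a call on $\mathcal L$ computes exact scores, with consecutive gaps $1/T$. Its length is

$$
n_\ell=2\big\lceil4^\ell\log(L/\delta_\ell)/2\big\rceil\ge4^\ell .
$$

A call that finishes by round $T$ therefore has $2\Delta_\ell\ge2/\sqrt T>1/T$. It makes no cut and passes all of $\mathcal L$ to its child.

We have $n_{\ell+1}\le8n_\ell$, and $n_1\le T$ for large $T$. Finished calls thus occupy at least $T/9$ rounds. Half of those rounds show $e_2$, at regret one each. Hence $R_T\ge T/18$, while the claimed bound is $O(\sqrt{T\log T})$.

**Example 2 (exact $G$-optimal designs, with or without Line 5).** Let $d\ge3$, $\theta_*=e_1$,

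$$
\mathcal L=\{e_i+e_j:1\le i<j\le d\},\qquad T=L=\binom d2 .
$$

Since $\pi(e_i+e_j)=Q(\pi)_{ij}$, the $G$-optimal design is unique, and by symmetry it is uniform. For large $d$, the first call has

$$
T(a)=\Big\lceil\frac{4\log(L/\delta_1)}{d-1}\Big\rceil=1\qquad\text{for every }a .
$$

It spends the whole horizon showing each item once. Only $d-1$ items have attractiveness one and the others have attractiveness zero. So $R_T=T-(d-1)=\Theta(d^2)$, while the claimed bound is $O(d^{3/2}\sqrt{\log d})$.
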